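# Learning Gaussian Mixtures and Gaussian Hidden Markov Models Using Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of learning latent variable models with Gaussian observations. From independent samples, even a mixture of Gaussians with one common unknown covariance is cryptographically hard to learn. We show that this hardness disappears when the learner may fix the first coordinates of a sample and draw the rest from the conditional distribution. Kakade, Krishnamurthy, Mahajan and Zhang introduced this form of access for hidden Markov models (HMMs) over finite alphabets.

We give polynomial time algorithms that learn two classes in total variation distance:

1. Mixtures of $k$ Gaussians in $\mathbb R^d$ whose unknown covariances agree up to a constant factor. Nothing is assumed about the means, the weights, the separation of the components, or the condition number of any covariance.
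2. HMMs with such Gaussian emissions and arbitrary transition matrices.

These distributions lack the low rank structure on which earlier conditional sampling algorithms for HMMs rely. Our main tool finds a function correlated with a given residual whenever some Gaussian is, by compressing symmetric tensors of logarithmic order.

## 1 Introduction

In speech, finance and signal processing, the observations of a hidden Markov model are usually real vectors, and each hidden state emits a Gaussian. Learning such a model from independent samples is hard for two separate reasons. The hidden dynamics can encode noisy parities [MR05]. In addition, a single observation is already a mixture of Gaussians. Learning such a mixture has statistical query complexity $d^{\Omega(k)}$ [DKS17] and is as hard as standard lattice problems [BRST21, GVV22], even when all components share one covariance.

Kakade, Krishnamurthy, Mahajan and Zhang [KKMZ23] proposed to remove the first obstacle by letting the learner sample continuations of prefixes of its choice. They learned low rank distributions over a finite alphabet under a fidelity condition, which Liu and Moitra [LM25] then removed. Golowich, Liu and Shetty [GLS25] treated models whose logits have approximately low rank. The second obstacle is of a different kind. Mixtures of axis-aligned Gaussians have low rank, but with a general covariance even one Gaussian does not. We ask whether the same oracle overcomes this obstacle too.

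Without queries, general mixtures are learnable in polynomial time when $k$ is constant [MV10, BS10]. For growing $k$, quasi-polynomial algorithms are known for spherical mixtures [DK20]. Spherical mixtures can be handled in polynomial time if the means are suitably separated [LL22] or lie in a ball of radius $O(\sqrt{\log k})$ [DK24]. For general well-conditioned covariances, the known running times are superpolynomial [CKS24, PSD26].

**Contributions.** We show that conditional samples remove both obstacles at once, provided the emission covariances are within a constant factor of one another. This class contains the hard mixtures above, and all mixtures whose covariances have eigenvalues in a fixed positive range. To our knowledge, no polynomial time algorithm was known for either case, with or without conditional samples. The hypotheses we return are improper, and the degree of the polynomial depends on the constant factor. We do not settle the case of unrestricted covariances.

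### 1.1 Preliminaries

**Notation.** We identify a distribution with its density, and write $\mathcal N(\mu,\Sigma)$ for a Gaussian with $\Sigma\succ0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor, or the $L^2$ norm of a function. Matrices carry the norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. A constant $\kappa\ge1$ is fixed throughout, and implicit constants and polynomial degrees may depend on it. We count operations on real numbers, allowing elementary functions, Gaussian sampling and eigendecompositions.

#### 1.1.1 Gaussian mixtures and Gaussian HMMs

**Definition 1.1 (Comparability).** Gaussians with covariances $\Sigma_1,\dots,\Sigma_k$ are *$\kappa$-comparable* if $\Sigma_i\preceq\kappa\Sigma_j$ for all $i,j$.

This condition is affine invariant. The covariances need not commute, and each may be arbitrarily ill-conditioned.

**Definition 1.2 (Gaussian HMM).** Let the hidden states form a Markov chain of length $T$ on $[k]$, with transition matrices $\mathbb T_t$. At time $t$, state $i$ emits $x_t\in\mathbb R^d$ from a Gaussian $e_{t,i}$, independently given the states. The model is $\kappa$-comparable if $e_{t,1},\dots,e_{t,k}$ are, for each $t$.

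A mixture is the case $T=1$. Emissions that are themselves mixtures are covered by enlarging the state space.

#### 1.1.2 Learning model

We view a sample as a sequence of $dT$ real coordinates.

**Definition 1.3 (Conditional sampling oracle [KKMZ23]).** Given values for an initial segment of the coordinates, possibly empty, the oracle returns an independent draw of the remaining coordinates from their conditional distribution.

A prefix may end inside an observation. Otherwise the case $T=1$ would be the hard problem of learning from independent samples.

A hypothesis is *efficiently represented* if, without the oracle, we can sample from it in expected polynomial time and estimate its density to any inverse polynomial relative error in randomized polynomial time.

### 1.2 Our results

**Theorem 1 (Gaussian mixtures).** *Let $P$ be any mixture of $k$ $\kappa$-comparable Gaussians in $\mathbb R^d$, and let $0<\varepsilon,\delta<1$. Given a conditional sampling oracle, Algorithm 1 runs in time $\mathrm{poly}(d,k,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$, it returns an efficiently represented $\widehat P$ with $\mathrm{TV}(P,\widehat P)\le\varepsilon$.*

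The second result adds hidden dynamics, with no rank, mixing or fidelity condition on them.

**Theorem 2 (Gaussian HMMs).** *Let $p$ be the law of $T$ observations from any $\kappa$-comparable Gaussian HMM with $k$ states in $\mathbb R^d$, and let $0<\varepsilon,\delta<1$. Given a conditional sampling oracle, Algorithm 2 runs in time $\mathrm{poly}(d,k,T,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$, it returns an efficiently represented $q$ with $\mathrm{TV}(p,q)\le\varepsilon$.*

Comparability is used in only one step of the algorithms, which suggests the following question.

**Open Problem 1.** Is every mixture of Gaussians learnable in polynomial time from conditional samples?

**Paper organization.** Section 2 explains the ideas. Sections 3 and 4 prove Theorems 1 and 2, and Section 5 returns to the open problem. The two main lemmas are proved in Appendices A and B. Appendix C states the standard facts we use.

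## 2 Technical overview

### 2.1 Background: evaluating the density

Each coordinate, conditioned on the earlier ones, is a univariate mixture, and these are easy to learn. Multiplying the estimates gives approximate access to the density $P(x)$. The task is to turn this access into a hypothesis that no longer needs the oracle.

A change of coordinates does not reduce this to learning a mixture of products, because the covariances cannot be diagonalized simultaneously. Polynomial regression is also too slow. Even for $\|C\|_F=1$ and small $\|C\|_{\rm op}$, approximating $\mathcal N(0,I+C)/\mathcal N(0,I)$ to error $\varepsilon$ takes degree about $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

### 2.2 Efficient representation

We first find a list of *reference* Gaussians such that each significant component has KL divergence $O(\log(k/\varepsilon))$ from one of them. Our hypothesis is $\rho f$, where $\rho$ is the average of the references and $f$ is a polynomially bounded circuit.

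We build $f$ by boosting. Each round must solve the following problem: given a bounded residual $R$ that correlates with an unknown component, find an explicit function that correlates with $R$.

Normalize the reference to $\mathcal N(0,I)$ and write $x=(y_1+\dots+y_M)/\sqrt M$, with $M$ logarithmic. We show that $R$ then correlates with a function of the form $\varphi^{\otimes(M-2b)}\otimes Q^{\otimes b}$. Here $\varphi$ depends on one block $y_a$, and $Q$ depends on two blocks and carries the error in the reference covariance. We process the blocks in order, keeping at each step only the directions that $R$ can detect. Sequential truncation of this kind is familiar from tensor trains [Ose11], implicit moment methods [LL22, DK24], and agnostic learning of matrix product states [BBK+24].

### 2.3 Error propagation

The available bound is $\|Q\|_F=O(\sqrt M)$. Ordinary truncation therefore loses a factor $M^{\Theta(M)}$, which is superpolynomial.

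However, $R$ is symmetric in the blocks. After symmetrization, multiplying a tensor of order $\Omega(M)$ by $Q$ increases its norm by only a constant factor (Lemma B.2). This holds for *every* such tensor, so it survives truncation. We therefore symmetrize and renormalize at each step. The total loss and the cost of symmetrizing are both $2^{O(M)}$, which is polynomial.

### 2.4 Finding the references

Thin components can add up to a nearly smooth density, so derivatives of $\log P$ need not reveal their covariance. Stam's inequality limits this effect: the Fisher information of $P$ misses only a polynomial factor in volume. The Hessian of $\log P$ at one sample then gives a covariance that is accurate enough. The mean is recovered from one further sample, coordinate by coordinate, and the chain rule for KL divergence bounds the total error.

### 2.5 Estimating operators

In an HMM, every entry of an observable operator is a nonnegative combination of the emission densities. We learn these entries as functions of the observation. Multiplying estimated operators could amplify errors exponentially. Following an idea of [GLS25], we instead solve one linear program for the entire prefix. Its constraints are homogeneous, so they control relative errors in densities.

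## 3 Learning Gaussian mixtures (Theorem 1)

An *$\eta$-evaluator* for a function $F$ is a randomized procedure $\widetilde F$ with $\int\mathbb E|\widetilde F(x)-F(x)|\,dx\le\eta$. *Unbiased access* to $R:\mathbb R^d\to[-1,1]$ means that each query at $x$ returns an independent value in $[-1,1]$ with mean $R(x)$.

**Definition 3.1 (Reference).** A Gaussian $\nu$ is a *$B$-reference* for a Gaussian $G$ if $\mathrm{KL}(G\|\nu)\le B$ and $\Sigma_G\preceq4\kappa^2\Sigma_\nu$.

**Lemma 3.2 (Evaluating densities).** *In a Gaussian HMM, the conditional density of any block of coordinates, given all preceding ones, has an $\eta$-evaluator that uses the oracle and runs in time $\mathrm{poly}(d,k,T,1/\eta)$.*

*Proof.* Write the density as $\prod_{t\le n}p_t$, where each factor is a univariate mixture of $k$ Gaussians. Using fresh conditional samples and Fact C.1, estimate each factor by a density $\hat p_t$ with expected $L^1$ error at most $\eta/n$. We have
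$$\Big|\prod_t\hat p_t-\prod_tp_t\Big|\le\sum_t\Big(\prod_{s<t}p_s\Big)|\hat p_t-p_t|\prod_{s>t}\hat p_s .$$
Take expectations and integrate, starting from the last coordinate. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 3.3 (Finding references).** *Let $P$ be as in Theorem 1 and let $0<w<1$. In time $\mathrm{poly}(d,k,1/w,1/\delta)$ we can compute a list $\mathcal R$ of Gaussians that, with probability $1-\delta$, contains an $O(\log(2k/w))$-reference for every component of weight at least $w$.*

**Lemma 3.4 (Finding a correlated function).** *Given $B\ge 0$ and $0<\gamma<1$, there is a known $\theta=1/\mathrm{poly}(d,e^B,1/\gamma)$ such that the following holds. From a Gaussian $\nu$ and unbiased access to $R$, in time $\mathrm{poly}(1/\theta,\log(1/\delta))$ we can output a list of oracle-free circuits $u:\mathbb R^d\to[-1,1]$. If $\nu$ is a $B$-reference for some $G$ with $|\mathbb E_GR|\ge\gamma$, then with probability $1-\delta$ some $u$ in the list has $\mathbb E_\nu[Ru]\ge\theta$.*

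### 3.1 Algorithm

The following subroutine is used for both theorems.

> **Fit**$(\widetilde F,\mathcal R,B,\eta)$
>
> 1. Let $\rho$ be the average of $\mathcal R$, and take $\theta$ from Lemma 3.4 with $\gamma=\eta$. Set $K=2|\mathcal R|/\theta$, $\alpha=\eta^2/(2K^2)$, $\ell(z)=\sqrt{z^2+\eta^2}$ and $f=0$.
> 2. Repeat $\lceil\alpha^{-1}\log(1/\eta)\rceil$ times:
>    - Let $R(x)=\mathbb E\,\ell'(\widetilde F(x)/\rho(x)-f(x))$. Run Lemma 3.4 on $R$ for each $\nu\in\mathcal R$, and estimate each resulting $\mathbb E_\nu[Ru]$ to within $\theta/4$.
>    - If some estimate is at least $3\theta/4$, let $a=2\nu u/(\theta\rho)$ for that pair. Otherwise let $a=0$.
>    - Update $f\leftarrow(1-\alpha)f+\alpha a$.
> 3. Return $\rho f_+$, where $f_+=\max(f,0)$.

> **Algorithm 1: Learning a Gaussian mixture**
>
> 1. Set $\eta=\varepsilon/7$. Obtain $\mathcal R$ and $B$ from Lemma 3.3 with $w=\eta/(2k)$.
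> 2. Run Fit with an $(\eta/2)$-evaluator for $P$, and normalize its output.

### 3.2 Analysis

**Proposition 3.5 (Fitting).** *Let $F=\sum_ia_iG_i$, where $a_i\ge0$, $\sum_ia_i\le1$, and each Gaussian $G_i$ has a $B$-reference in $\mathcal R$. Given an $\eta$-evaluator for $F$, Fit runs in time $\mathrm{poly}(d,|\mathcal R|,e^B,1/\eta,\log(1/\delta))$. Its output has $f_+\le K$, and with probability $1-\delta$ it satisfies $\|\rho f_+-F\|_1\le6\eta$.*

*Proof.* One evaluator call gives unbiased access to $R$. Since $\nu\le|\mathcal R|\rho$, we always have $|a|,|f|\le K$. The circuits $u$ do not call $R$, so the size of $f$ grows additively. Condition on the success of all subroutine calls and estimates, and let
$$\mathcal L(f)=\mathbb E_{x\sim\rho}\,\mathbb E\,\ell\big(\widetilde F(x)/\rho(x)-f(x)\big),\qquad f^*=F/\rho .$$
Then $\mathcal L(f^*)\le2\eta$ and $\mathcal L(0)\le1+2\eta$.

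If a pair is selected, then $\mathbb E_\rho[Ra]\ge1\ge\mathbb E_\rho[Rf^*]$. If none is selected, then $|\mathbb E_{G_i}R|<\eta$ for every $i$, so $\mathbb E_\rho[Rf^*]\le\eta$. In both cases, convexity gives
$$\mathbb E_\rho[R(a-f)]\ge\mathbb E_\rho[R(f^*-f)]-\eta\ge\mathcal L(f)-3\eta .$$
Since $\ell''\le1/\eta$, the loss after the update is at most
$$\mathcal L(f)-\alpha(\mathcal L(f)-3\eta)+2\alpha^2K^2/\eta=4\eta+(1-\alpha)(\mathcal L(f)-4\eta).$$
The final loss is therefore at most $5\eta$, and $\|\rho f-F\|_1\le6\eta$. Taking the positive part cannot increase the error. ∎

*Proof of Theorem 1.* Let $F$ be the part of $P$ formed by components of weight at least $w$. Then $\|F-P\|_1\le\eta/2$, so our evaluator is an $\eta$-evaluator for $F$. Proposition 3.5 gives $\|\rho f_+-P\|_1\le7\eta=\varepsilon$. The normalized hypothesis thus has TV error at most $\varepsilon$.

We may assume $\varepsilon\le1/2$. Since $f_+\le K$, samples from $\rho$ then allow efficient rejection sampling and efficient estimation of the normalizing constant. ∎

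## 4 Learning Gaussian HMMs (Theorem 2)

Let $u_s(x)\in\mathbb R^k$ be the law of the state at time $s+1$ given $x_{\le s}$. In particular, $u_0$ is the initial distribution. Define $A_s(o)=\mathbb T_s\,\mathrm{diag}(e_{s,1}(o),\dots,e_{s,k}(o))$, with $\mathbb T_T=I$, so that
$$A_s(x_s)u_{s-1}(x)=p(x_s\mid x_{<s})\,u_s(x).$$
For $s\le t$, define the test vector
$$v_{s,t}(x)^\top=\frac{\mathbf 1^\top A_t(x_t)\cdots A_{s+1}(x_{s+1})}{p(x_{s+1:t}\mid x_{\le s})},\qquad v_{s,s}(x)=\mathbf 1 .$$

Draw independent sequences $b^1,\dots,b^n,f^1,\dots,f^n\sim p$. Let $U_s$ have columns $u_s(b^a)$, and let $V_s$ have rows $v_{s,t}(f^a)^\top$ for all $a$ and all $t\ge s$. The tables to be learned are
$$H_s=V_sU_s,\qquad F_s(o)=V_sA_s(o)U_{s-1}.$$

**Lemma 4.1 (Estimating the tables).** *In time $\mathrm{poly}(d,k,T,n,1/\eta,1/\delta)$, with probability $1-\delta$, we can compute estimates $\widehat H_s$ and $\widehat F_s$ for all $s$ such that:*

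- *each entry of $\widehat H_s$ has error at most $\eta$;*
- *each entry of $\widehat F_s$ has $L^1$ error at most $\eta$ as a function of $o$;*
- *the entries of $\widehat F_s/\rho_s$ are polynomially bounded circuits, for an explicit Gaussian mixture $\rho_s$.*

*Proof.* Fix a column sequence $b$, a row sequence $f$ and an endpoint $t$. Put $z=p(f_{s+1:t}\mid f_{\le s})$. The corresponding entries are
$$p(f_{s+1:t}\mid b_{\le s})/z\qquad\text{and}\qquad p(o,f_{s+1:t}\mid b_{<s})/z=\sum_ia_ie_{s,i}(o),$$
with $a_i\ge0$.

Given $b$ and $f_{\le s}$, the denominator is the density from which $f_{s+1:t}$ is drawn. Hence the first entry has mean $1$, and $\mathbb E[a_i\mid b]=u_{s-1}(b)_i$. For the same reason, if we use $\eta_0$-evaluators for the numerators and for $z$, their errors divided by $z$ have mean at most $\eta_0$. For the second entry, the error is integrated over $o$.

Apply Markov's inequality with a suitable $Z=\mathrm{poly}(n,T,1/\delta)$. Simultaneously for all entries:

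- the value, or the total mass, is at most $Z$;
- states with $u_{s-1}(b)_i<w$ contribute mass at most $Zkw$;
- the evaluation errors divided by $z$ are at most $Z\eta_0$.

Estimate each $z$ once. Take $w=c\eta/(Zk)$ and $\eta_0=c\eta/Z^2$ for a small constant $c$. This gives $\widehat H_s$. It also gives an $(\eta/12)$-evaluator for each entry of $F_s$ with the light states removed.

Run Lemma 3.3 on each mixture $p(x_s\mid b^a_{<s})$, for which we have a conditional sampling oracle. Let $\mathcal R_s$ be the union of the lists, and let $\rho_s$ be its average. Finally, apply Proposition 3.5 to each entry scaled by $1/Z$, with accuracy parameter $\eta/(12Z)$. ∎

### 4.1 Algorithm

Let $\hat g_t(o)$ be a row of $\widehat F_{t+1}(o)$ belonging to the test $\mathbf 1$. Its entries estimate the densities $p(o\mid b^a_{\le t})$. Using polynomially many stored samples from $\rho_{t+1}$, form the empirical average $N_t(c)$ of $|\hat g_t(o)c|/\rho_{t+1}(o)$. Hoeffding's inequality and a net argument show that, with high probability,
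$$\Big|N_t(c)-\int|\hat g_t(o)c|\,do\Big|\le\eta\|c\|_1\quad\text{for all }c\in\mathbb R^n.$$

> **Algorithm 2: Learning a Gaussian HMM**
>
> 1. Set $\tau=\varepsilon/(24kT^2)$ and $n=\lceil 32kT/(\varepsilon\delta)\rceil$. Compute the tables and the functions $N_t$ with accuracy $\eta=\varepsilon\tau/(8kn^2T^2)$.
> 2. Return the following rule for the next observation after $x_{\le t}$. Let $c_0=(1,0,\dots,0)^\top$ and write $m_s=\mathbf 1^\top c_s$. Using a fixed deterministic solver, find $c_1,\dots,c_t\in\mathbb R^n$ such that $N_t(c_t)\le(1+\tau)m_t$ and, for $1\le s\le t$,
> $$\|c_s\|_1\le km_s,\qquad\|\widehat H_sc_s-\widehat F_s(x_s)c_{s-1}\|_\infty\le\tau m_s .$$
> Set $q(o\mid x_{\le t})\propto(\hat g_t(o)c_t)_+$. If the program is infeasible or $m_t=0$, use $\rho_{t+1}$.

We may round $\widehat H_s$ and $\widehat F_s/\rho_s$ to a fine grid. After dividing $c_s$ by $\prod_{r\le s}\rho_r(x_r)$, the program is then a rational linear program of polynomial size.

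The function $(\hat g_tc_t)_+$ has integral at least $m_t/2$, and it is at most a polynomial multiple of $m_t\rho_{t+1}$. Hence $q$ is efficiently represented.

### 4.2 Analysis

Call a sequence $x$ *good* if the following hold for all $1\le s\le t\le T$.

- **(a)** We can write $u_s(x)=U_s\beta_s$ and $v_{s,t}(x)=V_s^\top\gamma_{s,t}$ with $\|\beta_s\|_1,\|\gamma_{s,t}\|_1\le k$.
- **(b)** Every entry of $(\widehat F_s-F_s)(x_s)$ has magnitude at most $\frac{\tau}{2k}\,p(x_s\mid x_{<s})$.

**Lemma 4.2 (Most sequences are good).** *With probability $1-\delta$ over training, the estimates above succeed and $\Pr_{x\sim p}[x\text{ is not good}]\le\varepsilon/2$.*

*Proof.* Any finite subset of $\mathbb R^k$ contains at most $k$ vectors that span it with coefficients in $[-1,1]$. This is a barycentric spanner [AK08], a tool also used in [LM25].

Fix $s$. Among $n+1$ independent sequences, at most $k$ contribute to a spanner of their vectors $u_s$. Each of the remaining sequences has its vector spanned, with coefficients of $\ell_1$ norm at most $k$, by those of the other $n$. The same holds for the collection of all their test vectors at time $s$.

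By exchangeability, the probability that (a) fails has expectation at most $2kT/(n+1)$. It is therefore at most $\varepsilon/4$, except with probability $\delta/4$.

For fixed tables, each error in (b), divided by $p(x_s\mid x_{<s})$, has mean at most $\eta$. There are at most $n^2T^2$ entries, so (b) fails with probability at most $\varepsilon/4$. ∎

**Lemma 4.3 (Error propagation).** *If the estimates succeed and $x$ is good, then for every $t<T$,*
$$q(x_{t+1}\mid x_{\le t})\ge(1-12kT\tau)\,p(x_{t+1}\mid x_{\le t}).$$

*Proof.* We first show feasibility. Take $c_s=p(x_{\le s})\beta_s$. The columns of $U_s$ are probability vectors, so $m_s=p(x_{\le s})$. Moreover, $H_sc_s=F_s(x_s)c_{s-1}$. The constraints now follow from (a), (b) and $\eta\le\tau/(2k)$.

Consider any feasible solution, and define
$$r_s=U_sc_s-A_s(x_s)U_{s-1}c_{s-1},\qquad\Theta=\max_{s\le t}\frac{m_s}{p(x_{\le s})}.$$
The constraints and (b) give
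$$\|V_sr_s\|_\infty\le\tfrac32\tau m_s+\tfrac12\tau\,p(x_s\mid x_{<s})\,m_{s-1}\le2\tau\Theta\,p(x_{\le s}).$$
By (a), for every $t'\ge s$,
$$\big|\mathbf 1^\top A_{t'}(x_{t'})\cdots A_{s+1}(x_{s+1})r_s\big|\le2k\tau\Theta\,p(x_{\le t'}).\tag{1}$$
For $t'\le t$, we also have
$$U_{t'}c_{t'}=p(x_{\le t'})u_{t'}(x)+\sum_{s=1}^{t'}A_{t'}(x_{t'})\cdots A_{s+1}(x_{s+1})r_s.\tag{2}$$
Multiplying (2) by $\mathbf 1^\top$ gives $|m_{t'}/p(x_{\le t'})-1|\le2kT\tau\Theta$. Thus $\Theta\le2$, and all these ratios are within $\zeta=4kT\tau$ of $1$.

Next take $t'=t$ in (2) and multiply by $\mathbf 1^\top A_{t+1}(x_{t+1})$. By (1) and (b),
$$\hat g_t(x_{t+1})c_t\ge(1-\zeta-\tau)\,p(x_{\le t+1}).$$
The normalizing constant is at most $(1+2\tau)m_t\le(1+2\tau)(1+\zeta)p(x_{\le t})$. Dividing, and using $\tau\le\zeta/4$, gives the factor $1-3\zeta$. ∎

*Proof of Theorem 2.* On good sequences, $q(x)\ge(1-12kT^2\tau)p(x)=(1-\varepsilon/2)p(x)$. By Lemma 4.2, $\mathrm{TV}(p,q)=\mathbb E_p(1-q/p)_+\le\varepsilon$. ∎

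## 5 Discussion

The oracle of [KKMZ23] remains useful well beyond low rank distributions. It overcomes the lattice-based hardness of Gaussian mixtures as well as the hardness of noisy parity, and the two algorithms combine.

Comparability between components enters only through Lemma 3.3. Proposition 3.5 applies to arbitrary Gaussians once references are supplied, and Section 4 needs nothing more. Open Problem 1 and its HMM analogue would therefore follow from an algorithm that finds references in general. Our argument averages the precision matrices of overlapping components, and a few very thin components can dominate that average. We also do not know whether a proper hypothesis can be found in polynomial time.

## A Finding references: proof of Lemma 3.3

Write $P=\sum_iw_iP_i$, with $P_i=\mathcal N(\mu_i,\Sigma_i)$ and $\Lambda_i=\Sigma_i^{-1}$. Let $L=\log(2k/w)$, and fix a component $j$ with $w_j\ge w$. Put
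$$\pi_i=w_iP_i/P,\qquad g_i(x)=-\Lambda_i(x-\mu_i).$$
Direct differentiation gives
$$g:=\nabla\log P=\sum_i\pi_ig_i,\qquad\mathsf H:=-\nabla^2\log P=\sum_i\pi_i\Lambda_i-\mathrm{Cov}_{i\sim\pi}(g_i).$$
Below, "with high probability" means that the failure probability can be made any inverse polynomial.

### A.1 Removing the condition number

Let $\|v\|_*=\|\Sigma_1^{-1/2}v\|$, and let $P+v$ be the translate of $P$ by $v$. Comparing components gives $\mathrm{TV}(P,P+v)\le\sqrt\kappa\|v\|_*/2$.

Conversely, suppose $\|v\|_*\ge2\sqrt\kappa$. The functional $x\mapsto\langle\Lambda_1v,x\rangle/\|v\|_*$ has variance at most $\kappa$ under every component, and takes the value $\|v\|_*$ at $v$. Some component has weight at least $1/k$. So under $P$, the functional lies in some interval of length $\|v\|_*$ with probability at least $1/(2k)$. This probability is the difference between the masses of a halfspace under $P$ and $P+v$. Hence $\mathrm{TV}(P,P+v)\ge1/(2k)$.

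We can estimate $\mathrm{TV}(P,P+v)=\mathbb E_P(1-P(x-v)/P(x))_+$ using Lemma 3.2. Draw polynomially many pairs of samples and form their differences $u$. Keep $u$ if an estimate of $\mathrm{TV}(P,P+u/Z)$, accurate to $1/(8k)$, is at most $1/(4k)$.

For a large enough polynomial $Z$, with high probability every difference of two points from the same component is kept. Every kept difference has $\|u\|_*\le2\sqrt\kappa Z$. With high probability, at least a $1/(2k^2)$ fraction of the pairs come from the heaviest component. The sum $S$ of $uu^\top$ over kept differences therefore satisfies
$$\Sigma_i\preceq S\preceq\mathrm{poly}\cdot\Sigma_i\quad\text{for all }i.$$

Change coordinates so that $S=I$. Then $I\preceq\Lambda_i\preceq\mathrm{poly}\cdot I$, and all derivatives of $P$ up to order three have polynomial $L^1$ norm. Finite differences of step $h$, applied to an $\eta$-evaluator, give evaluators for the first and second derivatives with error $\mathrm{poly}\cdot h+O(\eta/h^2)$. By Markov's inequality, at $x\sim P$ we can compute $g(x)$ and $\mathsf H(x)$ to any inverse polynomial accuracy, with high probability.

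### A.2 The Fisher information

Let $J=\mathbb E_P[gg^\top]$. Jensen's inequality gives $J\preceq\sum_iw_i\Lambda_i$ and $\mathbb E_P\|g\|^4\le\mathrm{poly}$. We can thus estimate $J$ within $1/4$ in operator norm. Adding $I/2$ gives a matrix $J'$ with
$$J+I/4\preceq J'\preceq J+I\preceq2\kappa\Lambda_i\quad\text{for all }i.$$

Change coordinates again so that $J'=I$. We claim that
$$\Lambda_j\succeq\frac I{2\kappa},\qquad\sum_a\log_+\frac{\lambda_a(\Lambda_j)}\kappa\le2\log k.\tag{3}$$
Only the second statement needs proof. Let $V$ be the span of the eigenvectors of $\Lambda_j$ with eigenvalue above $\kappa$, and let $r=\dim V$. The conditional law of $x_V$ given $x_{V^\perp}$ has expected Fisher information $\mathrm{tr}(J|_V)\le r$. Write $h$ for differential entropy. Fact C.2 and Jensen's inequality give the first inequality in
$$\frac r2\log(2\pi e)\le h(x_V\mid x_{V^\perp})\le\log k+\frac r2\log(2\pi e)-\frac12\sum_iw_i\log\det(\Lambda_i|_V).$$
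The second follows by conditioning on the component. Since $\Lambda_i\succeq\Lambda_j/\kappa$, this proves (3).

### A.3 The covariance

For a matrix $A$ with singular values $\sigma_a$, define
$$\mathrm n(A)=\sum_a\min(1,\sigma_a^2)=\min_X\big(\mathrm{rank}\,X+\|A-X\|_F^2\big).$$
The second formula gives $\mathrm n(A+A')\le2\mathrm n(A)+2\mathrm n(A')$. Multiplication by matrices of constant operator norm increases $\mathrm n$ by at most a constant factor. For $A\succeq0$ we have $\mathrm n(A)\le\mathrm{tr}A$.

**Claim A.1.** *Write $\mathsf H(x)=\Lambda_j^{1/2}(I+E(x))\Lambda_j^{1/2}$. Then $\mathbb E_{P_j}\mathrm n(E(x))=O(L)$.*

*Proof.* For this proof only, use coordinates in which $P_j=\mathcal N(0,I)$. Define
$$D_i=\|\Lambda_i-I\|_F^2+\|\mu_i\|^2,\qquad Y_i=\|\Lambda_i-I\|_F^2+\|g_i-g_j\|^2 .$$
The formula for $\mathsf H$ gives $\mathrm n(E)\le2\sum_i\pi_iY_i$.

The function $\|g_i-g_j\|$ is $\kappa$-Lipschitz with mean $O(\sqrt{D_i})$, and $\mathbb EY_i^2=O(D_i^2)$. For any constant $C$, Gaussian concentration shows that the maximum of $Y_i$ over indices with $D_i\le CL$ has expectation $O(L)$.

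For the other indices, the formula for the affinity of two Gaussians gives $\int\sqrt{P_iP_j}\le e^{-\Omega(D_i)}$, because the eigenvalues of $\Lambda_i$ lie in $[1/\kappa,\kappa]$. Also $\pi_i\le(P_i/(wP_j))^{1/4}$. By Cauchy–Schwarz,
$$\mathbb E_{P_j}[\pi_iY_i]\le w^{-1/4}e^{-\Omega(D_i)}O(D_i)\le1/k$$
when $C$ is large enough. ∎

Given a sample $x$, estimate $\mathsf H(x)$ by a symmetric matrix $\widehat{\mathsf H}$ with Frobenius error at most $1$. Obtain $W$ by clipping its eigenvalues to $[1/(2\kappa),2\kappa]$. Then $\Sigma_i\preceq4\kappa^2W^{-1}$ for every $i$.

Suppose $x\sim P_j$. With probability at least $0.9$, we have $\mathrm n(E(x))=O(L)$. Let $\Lambda^c$ be $\Lambda_j$ with its eigenvalues capped at $2\kappa$. By (3), this changes only $O(\log k)$ eigenvalues, so $\mathrm n(\widehat{\mathsf H}-\Lambda^c)=O(L)$.

The spectrum of $\Lambda^c$ lies in the clipping interval. Weyl's inequalities therefore give $\mathrm n(W-\widehat{\mathsf H})\le\mathrm n(\widehat{\mathsf H}-\Lambda^c)$, and hence $\mathrm n(W-\Lambda_j)=O(L)$. Together with (3), this shows that the eigenvalues $\lambda_a$ of $W^{-1/2}\Lambda_jW^{-1/2}$ satisfy
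$$\lambda_a\ge\frac1{4\kappa^2},\qquad\sum_a\min\big(1,(\lambda_a-1)^2\big)=O(L),\qquad\sum_a\log_+\frac{\lambda_a}{2\kappa^2}\le2\log k .$$
Consequently,
$$\mathrm{KL}\big(P_j\,\|\,\mathcal N(\mu_j,W^{-1})\big)=\frac12\sum_a(\lambda_a^{-1}-1+\log\lambda_a)=O(L).\tag{4}$$

### A.4 The mean

Return to the original coordinates, and make $W=I$ by a lower triangular linear map. Such a map preserves prefixes, so the oracle remains available.

Draw a fresh sample $x'$. For each coordinate $t$, draw $s$ uniformly from $[1,2]$ and set $y=x'_t+\sqrt s\,\xi$, with $\xi$ standard normal. Let $p_s$ be $P(x_t=\cdot\mid x'_{<t})$ convolved with $\mathcal N(0,s)$, and define
$$m_t=y+(1+s)(\log p_s)'(y).$$

This is computable. Both $p_s(y)$ and $p_s'(y)$ are expectations of bounded functions of a conditional sample. Moreover, $y$ has conditional law $p_s$, which is a mixture of $k$ Gaussians of bounded variance. So
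$$\Pr[p_s(y)\le\eta]\le\sqrt\eta\int\sqrt{p_s}=O(\sqrt{k\eta}).$$
We can therefore compute $m$ to within distance $1$ with high probability.

Now suppose $x'\sim P_j$. Define $q_s$ from $P_j$ in the same way as $p_s$, and let $n_s=\mathcal N(\mu_{j,t},1+s)$. Then $y\sim q_s$, and
$$m_t-\mu_{j,t}=(1+s)\big[(\log(p_s/q_s))'(y)+(\log(q_s/n_s))'(y)\big].$$
By Fact C.3, its conditional second moment is at most $36[\mathrm{KL}(q_0\|p_0)+\mathrm{KL}(q_0\|n_0)]$. Summing over $t$ with the chain rule, and using (4), gives
$$\mathbb E\|m-\mu_j\|^2\le36\big[\mathrm{KL}(P_j\|P)+\mathrm{KL}(P_j\|\mathcal N(\mu_j,I))\big]=O(L).$$

One trial draws $x,x'\sim P$ and outputs $\mathcal N(m,W^{-1})$. Both samples come from component $j$ with probability at least $w^2$. Conditional on this, the output is an $O(L)$-reference for $P_j$ with probability at least $1/2$. Running $O(w^{-2}\log(2k/\delta))$ trials proves the lemma. ∎

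## B Finding a correlated function: proof of Lemma 3.4

Use coordinates in which $\nu=\mathcal N(0,I)$. Let $M$ be a multiple of $4$ that is a sufficiently large constant times $B+\log(2/\gamma)$. For independent blocks $y_1,\dots,y_M\sim\mathcal N(0,I_d)$, define
$$\widetilde R(y)=R\Big(\sum_ay_a/\sqrt M\Big),\qquad\mathsf R(F)=\mathbb E[\widetilde RF].$$
We view functions of several blocks as tensors, and write $\mathrm{Sym}$ for averaging over permutations of their blocks. Symmetrizing $F$ over any set of blocks leaves $\mathsf R(F)$ unchanged. The algorithm computes real functions, while the analysis also uses their complex linear combinations.

### B.1 From a Gaussian to a product

**Lemma B.1.** *There are $b\le M/4$, functions $\varphi,\varphi_1,\dots,\varphi_d$ of one block, and a symmetric matrix $C$ with $\|C\|_{\rm op}\le1/2$, such that $Q=\frac12\sum_{i,j}C_{ij}\varphi_i\otimes\varphi_j$ satisfies*
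$$|\mathsf R(\varphi^{\otimes(M-2b)}\otimes Q^{\otimes b})|\ge e^{-O(M)},\qquad\|Q\|_F\le3\sqrt M,\qquad\|Q\|_{\rm op}\le\tfrac32 .\tag{5}$$
*Each of $\varphi,\varphi_1,\dots,\varphi_d$ is a product of univariate functions, has norm at most $3$, and has a gradient of $L^2$ norm at most $e^{O(M)}$.*

*Proof.* Write $G=\mathcal N(\mu,\Sigma)$. Let $V_+$ and $V_-$ be the spans of the eigenvectors of $\Sigma$ with eigenvalues above $3/2$ and below $1/2$, respectively. Let $C$ vanish on $V_+\oplus V_-$ and equal $\Sigma-I$ on its orthogonal complement. Put $Z=\det(\Sigma^{-1}|_{V_-})^{1/2}$.

The formula for KL divergence shows that $\|\mu\|^2$, $\|C\|_F^2$, $\mathrm{tr}(\Sigma|_{V_+})$ and $\log Z$ are all $O(B)$. Checking each eigendirection separately gives
$$G(x)=Z\;\mathbb E_{m,\omega}\big[e^{\mathrm i\langle\omega,x-m\rangle}\mathcal N(m,I+C)(x)\big].$$
Here $m-\mu$ and $\omega$ are independent centered Gaussians on $V_+$ and $V_-$, with covariances $(\Sigma-I)|_{V_+}$ and $(\Sigma^{-1}-I)|_{V_-}$.

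We have $\Sigma\preceq4\kappa^2I$ and $\mathbb E\|\omega\|^2\le Z^2$. So, outside an event of probability $\gamma/(2Z)$, both $\|m\|^2\le M$ and $\|\omega\|\le e^M$. We can therefore fix such $m,\omega$ with
$$\Big|\int R\,e^{\mathrm i\langle\omega,x\rangle}\mathcal N(m,I+C)\Big|\ge\frac\gamma{2Z}.$$

Let $\mathcal D=\frac12\sum_{i,j}C_{ij}\partial_i\partial_j$. The Hermite expansion reads
$$\mathcal N(m,I+C)=\sum_{b\ge0}\frac{\mathcal D^b\mathcal N(m,I)}{b!}.$$
Divide the $b$-th term by $\mathcal N(m,I)$, and let $h_b$ be its squared norm in $L^2(\mathcal N(m,I))$. Diagonalizing $C$ gives
$$\sum_b2^bh_b=\det(I-2C^2)^{-1/2}\le e^{2\|C\|_F^2}.$$
By orthogonality, the terms with $b>M/4$ have a sum of $L^1$ norm at most $2^{-M/8}e^{\|C\|_F^2}\le\gamma/(4Z)$. Since $b!\ge M^be^{-M}$, some $b\le M/4$ satisfies
$$\Big|\int R\,e^{\mathrm i\langle\omega,x\rangle}(\mathcal D/M)^b\mathcal N(m,I)\Big|\ge e^{-O(M)}.\tag{6}$$

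Now $\mathcal N(m,I)$ is the law of $\sum_ay_a/\sqrt M$ when each block has mean $m/\sqrt M$. Each derivative $\partial_i$ can be realized in its own block, as multiplication by $-\sqrt M(y_i-m_i/\sqrt M)$. Hence the integral in (6) equals $\mathsf R(\varphi^{\otimes(M-2b)}\otimes Q^{\otimes b})$, where
$$\varphi(y)=\exp\Big(\frac{\langle m,y\rangle+\mathrm i\langle\omega,y\rangle}{\sqrt M}-\frac{\|m\|^2}{2M}\Big),\qquad\varphi_i(y)=\Big(y_i-\frac{m_i}{\sqrt M}\Big)\varphi(y).$$
Finally, $\|\varphi\|^2=e^{\|m\|^2/M}\le3$, and the Gram matrix of the $\varphi_i$ is $e^{\|m\|^2/M}(I+mm^\top/M)\preceq6I$. With $\|C\|_F^2\le M$, this gives the norm bounds. The gradient bounds follow by differentiation. ∎

### B.2 Two tools

**Lemma B.2 (Multiplication).** *If $a$ and $Q$ are symmetric complex tensors of orders $s$ and $2$, then*
$$\|\mathrm{Sym}(a\otimes Q)\|^2\le\Big(\frac{\|Q\|_F^2}{s+1}+\|Q\|_{\rm op}^2\Big)\|a\|^2 .$$

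*Proof.* This is an estimate of a standard type for creation operators on Fock space. Identify symmetric tensors with homogeneous polynomials. After a unitary change of variables, $Q(z)=\sum_ic_iz_i^2$, where the $c_i$ are the singular values of $Q$. Write $a(z)=\sum_\alpha a_\alpha z^\alpha/\sqrt{\alpha!}$, so that $\sum_\alpha|a_\alpha|^2=s!\|a\|^2$. In the same normalization,
$$(Qa)_\alpha=\sum_ic_i\sqrt{\alpha_i(\alpha_i-1)}\;a_{\alpha-2e_i}.$$
Apply Cauchy–Schwarz, using $\sum_i\alpha_i=s+2$, and sum over $\alpha$:
$$\sum_\alpha|(Qa)_\alpha|^2\le(s+2)\sum_\alpha|a_\alpha|^2\sum_ic_i^2(\alpha_i+1)\le(s+2)\,s!\,\big(\|Q\|_F^2+s\|Q\|_{\rm op}^2\big)\|a\|^2.$$
Dividing by $(s+2)!$ proves the claim. ∎

Consider a symmetrized product of $l\le M/4$ symmetric matrices obeying the norm bounds in (5). By Lemma B.2, its squared norm is at most $\prod_{i\le l}(12M/i)\le e^{12M}$. We record the following consequence.

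> **(★)** A symmetrized product of at most $M/4$ such matrices and at most $M$ vectors of norm at most $3$ has norm $e^{O(M)}$.

For a function $F$ of a specified subset of the scalar coordinates of $y$, let $\mathcal TF$ be the expectation of $\widetilde RF$ over those coordinates. This is a function of the remaining coordinates. Since $|\widetilde R|\le1$, the operator $\mathcal T$ has Hilbert–Schmidt norm at most $1$. Also,
$$\|\mathcal T(F\otimes F')\|\le\|\mathcal TF\|\,\|F'\|.$$

**Lemma B.3 (Compression).** *Let $\mathbf F:\mathbb R^n\to L^2$ be a linear map with $\|\mathbf F\|_{\rm op}\le1$, whose columns $F_i$ we can evaluate. Using $\mathrm{poly}(n,1/\tau,\log(1/\delta))$ evaluations, with probability $1-\delta$ we can find a matrix $O$ with at most $\tau^{-2}$ orthonormal columns such that $\|\mathcal T\mathbf F(I-OO^\top)\|_{\rm op}\le2\tau$.*

*Proof.* The Gram matrix of $\mathcal T\mathbf F$ has trace at most $1$. Its entries are
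$$\mathbb E\big[\widetilde R(u,v)\widetilde R(u',v)F_i(u)F_j(u')\big],$$
where $u,u'$ are independent copies of the specified coordinates and $v$ denotes the others. Unbiased access gives an unbiased estimator with second moment at most $1$. Estimate the matrix within $\tau^2$ in operator norm by medians of means. Keep the eigenvectors whose estimated eigenvalue is at least $2\tau^2$. ∎

From now on, $\tau=e^{-C_1M}/d^3$ for a sufficiently large constant $C_1$.

### B.3 A dictionary for one block

Start with the constant function. For each coordinate of $y_1$ in turn, multiply the current functions by the orthonormal Hermite polynomials of degree at most $N$ in that coordinate, and compress by Lemma B.3. This gives orthonormal functions $\psi_1,\dots,\psi_D$ with $D\le\tau^{-2}$, which can be evaluated by matrix products. Let $\Pi$ be the orthogonal projection onto their span.

Suppose $F$ is a product of univariate polynomials of degree at most $N$. The successive subspaces are nested. So $F-\Pi F$ is a sum of $d$ terms, each a discarded vector tensored with the remaining factors of $F$. Hence $\|\mathcal T(F-\Pi F)\|\le2d\tau\|F\|$.

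Truncating a general product function to individual degrees at most $N$ preserves its product form and changes it by at most $\|\nabla F\|/\sqrt N$. For a suitable $N=e^{O(M)}/\tau^2$, we obtain
$$\|\mathcal T(F-\Pi F)\|\le7d\tau\quad\text{for }F\in\{\varphi,\varphi_1,\dots,\varphi_d\}.$$

In (5), replace each $\varphi$ by $\Pi\varphi$ and each $Q$ by $(\Pi\otimes\Pi)Q$, one block at a time. When treating a copy of $Q$, expand it into its $d^2$ terms. Symmetrizing the other blocks and applying (★) bounds the total change by $d^3\tau e^{O(M)}$.

By the choice of $\tau$, we may therefore assume that (5) holds with $\varphi\in\mathbb C^D$ and $Q\in\mathbb C^{D\times D}$, expressed in the basis $\psi$.

### B.4 Compressing symmetric tensors

We store a symmetric tensor $a$ of order $s$ over $\mathbb R^D$ as a circuit for its polynomial $a(z)$. The associated function of $s$ blocks has $L^2$ norm $\|a\|$. By polarization, it equals
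$$\frac1{s!}\,\mathbb E_{\sigma\in\{\pm1\}^s}\Big[\sigma_1\cdots\sigma_s\;a\Big(\sum_l\sigma_l\psi(y_l)\Big)\Big],$$
so it can be computed with $2^s$ evaluations of the circuit.

For standard complex Gaussian $z$, we have $\langle a,a'\rangle=\mathbb E[a(z)\overline{a'(z)}]/s!$. If $\|a\|,\|a'\|\le1$, Fact C.4 bounds the second moment of this estimator by $9^s$. Inner products can thus be estimated at polynomial cost.

For each $b\le M/4$, run $M-2b$ steps of order $r=1$, followed by $b$ steps of order $r=2$. Maintain a linear map $\Phi$ from a space of dimension at most $\tau^{-2}$ to symmetric tensors, with $\|\Phi\|_{\rm op}\le1$. Initially $\Phi=1$. Each step is as follows.

1. Define $\Psi(c\otimes q)=\mathrm{Sym}(\Phi c\otimes q)$ for tensors $q$ of order $r$. The columns of $\Psi$ are the current polynomials multiplied by monomials of degree $r$.
2. Estimate $\Psi^*\Psi$ within $1/M$ in operator norm and add $2I/M$. The resulting symmetric matrix $A$ satisfies $\Psi^*\Psi+I/M\preceq A\preceq\Psi^*\Psi+3I/M$.
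3. Apply Lemma B.3 to $\Psi A^{-1/2}$, and set $\Phi\leftarrow\Psi A^{-1/2}O$.

Each step adds only polynomially many gates to the circuit.

For the analysis, take the value of $b$ from Lemma B.1. Start with $c=1$ and update
$$c\leftarrow O^\top A^{1/2}(c\otimes q),$$
where $q$ is the next factor, either $\varphi$ or $Q$. We have
$$\|A^{1/2}(c\otimes q)\|^2\le\|\mathrm{Sym}(\Phi c\otimes q)\|^2+\frac3M\|c\|^2\|q\|^2\le49\|c\|^2.$$
For $q=\varphi$ this is immediate. For $q=Q$, the current order is at least $M/2$. Lemma B.2 and (5) then bound the two terms by $21\|c\|^2$ and $27\|c\|^2$. Thus $\|c\|\le7^M$ throughout.

At each step, the new value of $\Phi c$ differs from $\mathrm{Sym}(\Phi c\otimes q)$ by a tensor whose image under $\mathcal T$ has norm at most $2\tau7^M$. Pair this difference with the symmetrized remaining factors and use (★). After the last step,
$$\big|\mathsf R(\Phi c)-\mathsf R(\varphi^{\otimes(M-2b)}\otimes Q^{\otimes b})\big|\le\tau e^{O(M)}.$$
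The implicit constant does not depend on $C_1$, so $|\mathsf R(\Phi c)|\ge e^{-O(M)}$. Therefore some column $F$ of $\Phi$, with a suitable sign, satisfies
$$\|F\|\le1,\qquad\mathsf R(F)\ge\theta_0:=\tau e^{-O(M)}.$$

### B.5 Returning to the original variable

Clip $F$ to $[-2/\theta_0,2/\theta_0]$. This changes $\mathsf R(F)$ by at most $\theta_0/2$. After rescaling, we have a function $F'$ with $|F'|\le1$ and $\mathsf R(F')\ge\theta_0^2/4$.

Write $y_a=x/\sqrt M+\beta_a$, where $x=\sum_ay_a/\sqrt M\sim\nu$. The Gaussian vector $\beta$ is independent of $x$. Store $O(\theta_0^{-4}\log(2/\delta))$ samples of $\beta$, and let $u(x)$ be the average of $F'$ over them. By Hoeffding's inequality, $\mathbb E_\nu[Ru]\ge\theta:=\theta_0^2/8$ with probability $1-\delta/2$.

Output this function for every $b$, every column and both signs. Give the earlier estimates total failure probability $\delta/2$. All running times and circuit sizes are polynomial in $d$, $e^M$ and $\log(1/\delta)$, as required. ∎

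## C Helper facts

**Fact C.1 (Univariate mixtures [CDSS14, ADLS17]).** From $\mathrm{poly}(k/\eta)$ samples of any mixture of $k$ univariate Gaussians, one can compute in polynomial time an explicit probability density that is within $\eta$ in $L^1$ with probability at least $1-\eta$.

**Fact C.2 (Stam's inequality [Sta59]).** A smooth density $f$ on $\mathbb R^r$ with finite variance and finite Fisher information $I(f)=\mathbb E_f\|\nabla\log f\|^2$ satisfies $h(f)\ge\frac r2\log\big(2\pi er/I(f)\big)$.

**Fact C.3 (Relative de Bruijn identity [Ver10]).** Let $p,q$ be finite mixtures of univariate Gaussians, and let $p_s,q_s$ be their convolutions with $\mathcal N(0,s)$. Then
$$\frac d{ds}\mathrm{KL}(q_s\|p_s)=-\frac12\,\mathbb E_{q_s}\Big[\big((\log(q_s/p_s))'\big)^2\Big].$$

**Fact C.4 (Gaussian hypercontractivity).** A complex-valued polynomial $a$ of degree $s$ in Gaussian variables satisfies $\mathbb E|a|^4\le9^s(\mathbb E|a|^2)^2$.
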